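# CANONICAL CORRELATIONS AND THE SPARSITY NEEDED FOR INFERENCE IN HIGH DIMENSIONAL ADDITIVELY SEPARABLE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much sparsity is needed for inference on a functional of $g_1$ in the model $E[y|x]=g_1(x_1)+g_2(x_2)$, when $g_2$ is approximated by $s$ terms of a large dictionary. Let $\phi$ be $s$ times the logarithm of the dimension. Let $\rho_k$ be the canonical correlations between the series terms for $g_1$ and the controls, and let $\pi_k$ be the share of the functional carried by the $k$th canonical variate. Under overlap, boundedness, moment and approximation conditions, Gaussian inference with standard errors of the classical order is possible when
$$\sum_k\pi_k\min\{\phi^2/n,\ \phi\rho_k^2\}\to0 .$$
No first stage sparsity is assumed, and smooth nonlinear functionals are covered under a further rate condition. For linear functionals and dictionaries with at least $\max\{s^{2+c},n^c\}$ terms, the condition is also necessary. When $\phi$ is at least of order $\sqrt n$, a single plug-in estimator, which does not use the $\rho_k$, matches the infeasible estimator that knows $g_2$ for every covered functional satisfying the condition. It requires a convex program with infinitely many constraints. A polynomial time version is given for a linear functional when a bound on the dependence is known.

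Key words: additively separable, series estimation, high-dimensional models, canonical correlation, minimax lower bound

## 1. Introduction

Many empirical questions concern the nonlinear response of an outcome $y$ to a treatment $x_1$ when a long list of controls $x_2$ is held fixed. A tractable model for such questions is $E[y|x]=g_1(x_1)+g_2(x_2)$, and the quantity reported is usually a functional $\theta=a(g_1)$ such as a level, a slope or an average derivative. If $g_2$ were known, the series theory of Newey (1997) would apply. This paper asks how complex $g_2$ can be before inference of that quality becomes impossible.

Kozbur (2013) gives a sufficient condition by extending the post-double selection method of Belloni, Chernozhukov and Hansen (2014). He approximates $g_1$ by $K_1$ terms and $g_2$ by $s$ out of $K_2$ terms. He also assumes a sparse first stage, meaning that the conditional mean of each of the $K_1$ terms given the controls is approximately $s$-sparse. With $\phi=s\log\max\{K_1K_2,n\}$, his main theorem gives asymptotic normality when $K_1^{3/2}\phi\,n^{-1/2+2/q}\to0$, where $q>4$ counts finite moments.

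Later work relaxes this condition in several ways. Kozbur (2021) refines the selection step. Gregory, Mammen and Wahl (2021) prove equivalence with oracle smoothers, and Bach, Klaassen, Kueck and Spindler (2020) construct uniform bands. These results assume a sparse first stage and keep the sparsity below $\sqrt n$. Chernozhukov, Newey and Singh (2022) treat local and global linear functionals through estimated Riesz representers. Guo, Yuan and Zhang (2019) show that inference on a derivative can need less sparsity than inference on a linear coefficient, using a parametric model or a known law for $x_1$ given $x_2$. For a single linear coefficient, first stage sparsity can be dropped (Javanmard and Montanari (2014), Gu, Yin, Cai and Fan (2026), Gu (2026)), and the boundary lies at $\phi\asymp\sqrt n$ (Cai and Guo (2017)).

This paper locates the boundary for general linear functionals and general patterns of dependence between treatment and controls. It is described by the index $\Delta_n$ whose square is displayed in the abstract. Theorem 1 gives standard inference when $\Delta_n\to0$, without first stage sparsity. This includes $\phi=o(\sqrt n)$ for every functional covered, and in some cases any $\phi=o(n)$. Theorem 2 shows, for linear functionals and $K_2\ge\max\{s^{2+c},n^c\}$, that no procedure gives standard inference uniformly otherwise, even if the first stage is sparse in Kozbur's sense.

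The main device is an estimator of $g_2$ whose error has the usual size $\sqrt{\phi/n}$, while the projection of that error on the whole first dictionary has size $\phi/n$. Above the $\sqrt n$ line, least squares on the resulting residuals reaches the boundary for all the linear functionals at once. Several ingredients are borrowed. The weights are a matrix version of those of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Adjusting a nuisance fit until the plug-in estimate needs no correction is the idea of targeting (van der Laan and Rubin (2006)). Cross-fitting follows Chernozhukov et al. (2018). The index is a modulus of continuity in the spirit of Donoho (1994), and the lower bound mixes over sparse supports as in Cai and Guo (2017).

The hypotheses are not nested with those of Kozbur (2013). This paper adds overlap conditions, bounds the second dictionary, and tolerates less approximation error in $g_2$ than is usual for double selection. The estimators also differ from his, and the researcher must specify on which side of $\sqrt n$ the sparsity lies.

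## 2. The additively separable model and its canonical correlations

Let $p=p_1(x_1)\in\mathbb R^{K_1}$ and $z=p_2(x_2)\in\mathbb R^{K_2}$ be dictionaries for $g_1$ and $g_2$. Constants are assigned to $g_2$, and $p$ obeys the normalization imposed on $g_1$. All objects may depend on $n$. Write
$$K=K_1,\qquad L=\log\max\{K_1K_2,n\},\qquad \phi=sL,\qquad t=\sqrt{\phi/n}.$$
The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, $\|f\|_2^2=E[f^2]$, and $\|v\|_n=\|v\|/\sqrt n$. The positive constants $c,C$ do not depend on $n$ and may change between occurrences.

Let $Th=E[h(x_1)|x_2]$, and set
$$m=Tp,\qquad G=E[pp'],\qquad H=E[mm'],\qquad Q=G-H=E[(p-m)(p-m)'].$$
Choose $v_1,\dots,v_K$ with $v_k'Gv_l=1\{k=l\}$ and $v_k'Hv_l=\rho_k^21\{k=l\}$. The functions $e_k=v_k'p$ are the canonical variates, and the $\rho_k\ge0$ are the canonical correlations.

Let $\Pi$ be the $L_2$ projection on the span of $p$. If $f$ is a function of $x_2$, then $E[e_kf]=E[(Te_k)f]$. The $Te_k$ are orthogonal with norms $\rho_k$, so Bessel's inequality gives, with $0/0=0$,
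$$\sum_kE[e_kf]^2/\rho_k^2\le\|f\|_2^2,\qquad \sum_kE[e_kf]^2=\|\Pi f\|_2^2. \tag{1}$$

For a linear functional $D$, let $A\in\mathbb R^K$ collect its values at the components of $p$. Put $\sigma^2=A'G^{-1}A=\sum_kD(e_k)^2$ and $\pi_k=D(e_k)^2/\sigma^2$. The classical standard error is of order $\sigma/\sqrt n$. With $\mu_k=\min\{t^2,\rho_k^2\}$, define
$$\Delta_n^2=\phi\sum_k\pi_k\mu_k=\sum_k\pi_k\min\{\phi^2/n,\ \phi\rho_k^2\}. \tag{2}$$
The index never exceeds $\phi/\sqrt n$. It is much smaller when $D$ loads mainly on directions that the controls predict poorly.

## 3. Estimation

Let $Y$, $P$ and $Z$ stack the observations of $y$, $p'$ and $z'$. Let $\widehat G=P'P/n$, and let $\mathscr M$ project on the orthogonal complement of the columns of $P$. One tuning constant $\kappa$ is used. Throughout, it is fixed and larger than a value that depends only on the constants in the assumptions.

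### 3.1. Balancing weights.

Let $\zeta_0=\sup_{x_1}\|p_1(x_1)\|$, and for $u\in\mathbb R^{K_2}$ let
$$N(u)=\sqrt{K/n}\,\|u\|+\sqrt{L/n}\,\|u\|_1 .$$
Let $\widehat R$ minimize $\|R\|_F$ over $n\times K$ matrices, with rows $R_i'$, that satisfy
$$P'R/n=I,\quad \|R\|\le\kappa\sqrt n,\quad \max_i\|R_i\|\le\kappa\zeta_0,\quad \|R'Zu/n\|\le\kappa N(u)\ \text{ for all }u. \tag{3}$$
If (3) is infeasible, set $\widehat R=0$. The last constraint balances all linear combinations of the first dictionary together. For sparse $u$, the dimension $K$ is then added to $\phi$ and does not multiply it.

### 3.2. A targeted Lasso.

For $\omega\in\{0,1\}$ and $\lambda=\kappa\sqrt{L/n}$, let
$$\widehat\beta_2^{(\omega)}\in\arg\min_\beta\ \|\mathscr M(Y-Z\beta)\|_n^2+\lambda\|\beta\|_1+\omega\|\widehat R'\mathscr M(Y-Z\beta)/n\|. \tag{4}$$
The choice $\omega=0$ is the Lasso with $p$ unpenalized. To interpret the last term, note that $P'R/n=I$ implies
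$$R'\mathscr M/n=R'/n-\widehat G^{-1}P'/n. \tag{5}$$
The term therefore measures the disagreement between the weighted and the least squares estimates of the coefficients on $p$. It is not squared, and this is what produces the rate $\phi/n$ below.

### 3.3. The two series estimators.

Both estimators have the form
$$\widehat g_1=p'\widehat\beta_1,\qquad \widehat\beta_1=\frac1n\sum_{i=1}^nR_i(y_i-\widehat g_{2i}).$$

(1) The *balanced estimator* takes $R=\widehat R$ and $\widehat g_{2i}=z_i'\widehat\beta_2^{(0)}$, both computed from the full sample.

(2) The *targeted estimator* splits the sample into halves, with $n$ even for simplicity. For $i$ in a half $I$, it takes $R_i=\widehat G_I^{-1}p_i$, where $\widehat G_I$ is the Gram matrix of $p$ on $I$. It takes $\widehat g_{2i}=z_i'\widehat\beta_2^{(1)}$, with (3) and (4) computed on the other half.

The targeted estimator is thus the average of two ordinary series regressions. Neither estimator uses $s$, the $\rho_k$ or the functional.

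## 4. Regularity and Approximation Conditions

The results hold along arbitrary sequences of models that satisfy the following conditions.

**Assumption 1.** *The data are i.i.d., and $y=g_1(x_1)+g_2(x_2)+\epsilon$ with $E[\epsilon|x]=0$.*

### 4.1. Conditions on the first dictionary.

Fix an integer $d\ge0$. Let $|f|_d=\max_{|j|\le d}\sup|\partial^jf|$ and $\zeta_d=\max_{|j|\le d}\sup\|\partial^jp_1\|$.

**Assumption 2.** *There is $\beta_1$ with $|g_1-p'\beta_1|_d=o(n^{-1/2})$.*

**Assumption 3.** *$Q\succeq cI$, and $E[pp'|x_2]\preceq CI$ almost surely.*

Assumption 2 and the bound on $Q$ are also required in Kozbur's theorem. The conditional bound is an overlap condition. Assumption 3 holds if $\mathrm{Var}(p)\succeq cI$, $G\preceq CI$, and the density of $x_1$ given $x_2$ lies between two positive constant multiples of its marginal density. It implies $\sigma\asymp\|A\|$ and $\zeta_0^2\ge cK$.

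### 4.2. Sparsity conditions.

**Assumption 4.** *There is an $s$-sparse $\beta_2$ with $\|g_2-z'\beta_2\|_2\le C\phi/n$. In addition, $K\le\phi=o(n)$.*

The inequality $K\le\phi$ is a convention, since $s$ can be enlarged. Under Assumption 6, doing so preserves $\phi=o(\sqrt n)$. The approximation tolerance is tighter than the $\sqrt{\phi/n}$ usual in double selection. Without a model for the first stage, approximation error enters at first order even for a linear coefficient (Gu, Yin, Cai and Fan (2026)).

For comparisons only, call the first stage *sparse* if there are $s$-sparse vectors $\Gamma_k$ with $\max_k\|\mathbf m_k-Z\Gamma_k\|_n=O_P(t)$, where $\mathbf m_k$ stacks the $k$th component of $m$. This is Assumption 4(ii) of Kozbur (2013).

### 4.3. Conditions on the second dictionary.

Let $\varphi_{\min}(j)(M)$ and $\varphi_{\max}(j)(M)$ be the extreme values of $u'Mu$ over $j$-sparse unit vectors.

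**Assumption 5.** *$\varphi_{\max}(s)(E[zz'])\le C$. For some integers $\ell_n\to\infty$, with probability approaching one, the Gram matrix $M$ of $z$ on each half sample satisfies $c\le\varphi_{\min}(\ell_ns)(M)\le\varphi_{\max}(\ell_ns)(M)\le C$.*

### 4.4. Moment and dependence conditions.

**Assumption 6.** *$E[\epsilon^2|x]\ge c$, $E[\epsilon^4|x]\le C$, and $\|z\|_\infty\le B$ for some $B=B_n\ge1$. Moreover, $\zeta_0^4+B^4L^2=o(n)$ and $\zeta_0^2B^2K^2\le CnL$.*

For bounded $B$ and $\zeta_0^2=O(K)$, the growth conditions reduce to $K^3=O(nL)$ and $L^2=o(n)$. The next condition is not needed for the balanced estimator.

**Assumption 7.** *$\sup_{x_1}\sum_k\rho_k^2e_k(x_1)^2\le C$.*

By (1), this gives $|\Pi f|_0\le C\|f\|_2$ for all functions $f$ of $x_2$. Taking $f=\sum_ke_k(x^0)Te_k$ shows that the two statements are equivalent. Assumption 7 therefore holds when the density ratio above is bounded and $\Pi$ is bounded in the supremum norm, as it is for splines under standard conditions (Huang (2003)). It implies $\mathrm{tr}\,H\le C$.

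### 4.5. Global convergence.

Let $\varrho_n=\sqrt{K/n}+\phi/n$.

**Proposition 1.** *Let Assumptions 1–6 hold.*

*(i) The balanced estimator satisfies $\|\widehat\beta_1-\beta_1-\widehat R'\epsilon/n\|=O_P(\phi/n)+o_P(n^{-1/2})$.*

*(ii) If also Assumption 7 holds and $\phi\ge c\sqrt n$, then $f=g_2-z'\widehat\beta_2^{(1)}$ satisfies*
$$\|f\|_2=O_P(\sqrt{\phi/n}),\qquad \|\Pi f\|_2=O_P(\phi/n).$$

*The balanced estimator in (i) and the targeted estimator in (ii) both satisfy $\|\widehat\beta_1-\beta_1\|=O_P(\varrho_n)$ and $|\widehat g_1-g_1|_d=O_P(\zeta_d\varrho_n)$.*

Population norms of $f$ are taken over a new observation, with $\widehat\beta_2^{(1)}$ held fixed.

## 5. Inference and asymptotic normality

Let $\theta=a(g_1)$ be scalar and let $\widehat\theta=a(\widehat g_1)$. The smoothness condition on $a$ follows Newey (1997).

**Assumption 8.** *Either (i) $a$ is linear, and $D(\cdot\,;\bar f)=a$; or (ii) there are linear functionals $D(\cdot\,;\bar f)$ such that, for $\tilde f,\bar f$ within a fixed $|\cdot|_d$ distance of $g_1$,*
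$$|a(\tilde f)-a(\bar f)-D(\tilde f-\bar f;\bar f)|\le C|\tilde f-\bar f|_d^2,\qquad |D(h;\tilde f)-D(h;\bar f)|\le C|h|_d|\tilde f-\bar f|_d,$$
*and $\sqrt n\,\zeta_d^2\varrho_n^2/\sigma\to0$. In both cases $D=D(\cdot\,;g_1)$ satisfies $|D(h)|\le C|h|_d$ and $\sigma\ge c$.*

Both $\sqrt n$-estimable and irregular functionals are included. When $\phi=o(\sqrt n)$, the rate in (ii) follows from the usual condition $\zeta_d^4K^2/n\to0$.

Let $\widehat A$ be defined like $A$, using $D(\cdot\,;\widehat g_1)$. The variance estimator is
$$\widehat V=\frac1n\sum_i(\widehat A'R_i)^2\,\widehat\epsilon_i^{\,2},\qquad \widehat\epsilon_i=y_i-\widehat g_1(x_{1i})-\widehat g_{2i}.$$
Say that a pair $(\widehat\theta,\widehat V)$ gives *standard inference* if, for some constant $C$,
$$\sqrt n\,\widehat V^{-1/2}(\widehat\theta-\theta)\xrightarrow{d}N(0,1),\qquad \mathrm P(\widehat V\le C\sigma^2)\to1. \tag{6}$$
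There are two benchmark variances. The first, $V=E[(A'Q^{-1}(p-m))^2\epsilon^2]$, is the one in Kozbur's theorem. The second, $V^\circ=E[(A'G^{-1}p)^2\epsilon^2]$, belongs to the infeasible series estimator that knows $g_2$.

**Theorem 1.** *Let Assumptions 1–6 and 8 hold.*

*(i) If $\phi=o(\sqrt n)$, the balanced estimator gives standard inference. If in addition the first stage is sparse and $K^2\phi=o(n)$, then $\widehat V/V\xrightarrow{p}1$.*

*(ii) If $\phi\ge c\sqrt n$ and Assumption 7 holds, the targeted estimator satisfies $\widehat V/V^\circ\xrightarrow{p}1$ and*
$$\frac{\sqrt n(\widehat\theta-\theta)}{\sigma}=\frac1{\sigma\sqrt n}\sum_iA'G^{-1}p_i\epsilon_i+O_P(\Delta_n)+o_P(1).$$
*It gives standard inference whenever $\Delta_n\to0$.*

The two cases are exhaustive along subsequences, and $\Delta_n\to0$ is automatic in the first. Kozbur's rate condition implies $K^2\phi=o(n)$, so there is no loss of precision where both theorems apply.

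The proof of (ii) also gives a bound that is simultaneous in the functional. Let $\widehat g_1^\circ$ be the targeted estimator computed with the true $g_2$. Then
$$\sup_D\frac{\sqrt n\,|D(\widehat g_1)-D(\widehat g_1^\circ)|}{\sigma(D)\{\Delta_n(D)+\sqrt{K\phi/n}\}}=O_P(1), \tag{7}$$
where $D$ ranges over all nonzero linear functionals on the span of $p$.

The next result shows that $\Delta_n\to0$ cannot be weakened. It holds separately for each functional and each dependence matrix.

**Theorem 2.** *Fix a law $F$ for $x_1$, a dictionary $p$ with $G\preceq CI$, and a matrix $H$ with $E[p]E[p]'\preceq H\preceq G-cI$. Suppose that the $\rho_k$ and $e_k$ computed from $(G,H)$ satisfy Assumption 7. Let $K\le\phi=o(n)$, let the growth conditions of Assumption 6 hold with $B=1$, and let $K_2\ge\max\{s^{2+c},n^c\}$. Let $a$ be linear with $A\ne0$.*

*Then there are finite sets $\mathcal P_n$ of models that satisfy Assumptions 1–7 with common constants and have $x_1\sim F$, $E[mm']\preceq3H$, no approximation error in $g_1$ or $g_2$, and a sparse first stage, such that the following hold.*

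*(i) For some $c_1>0$,*
$$\liminf_n\ \inf_{\widehat\theta}\ \max_{\mathrm P\in\mathcal P_n}\mathrm P\big(|\widehat\theta-\theta|\ge c_1\sigma\Delta_n/\sqrt n\big)\ge1/2 .$$

*(ii) If $\Delta_n\not\to0$, no pair $(\widehat\theta,\widehat V)$ satisfies (6) along every sequence $\mathrm P_n\in\mathcal P_n$.*

The factor 3 is harmless. The function $r\mapsto t^2r/(t^2+r)$ is operator monotone and lies between $\frac12\min\{t^2,r\}$ and $\min\{t^2,r\}$. Hence a model with $E[mm']\preceq3H$ has index at most $\sqrt6\,\Delta_n$. Under the hypotheses of the two theorems, standard inference over this class is therefore possible if and only if $\Delta_n\to0$.

No polynomial time algorithm for (3) is claimed. For one linear functional, a single direction can be balanced instead. Given a nonrandom unit vector $v$, let $\widehat w\in\mathbb R^n$ have least norm subject to $P'w/n=v$ and $\|Z'w/n\|_\infty\le\lambda$. Use $\widehat w$ in place of $\widehat R$ in (4). Both steps are then convex quadratic programs.

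**Proposition 2.** *Under the conditions of Theorem 1(ii) with $a$ linear, its conclusions hold for this version with $\Delta_n$ replaced by*
$$\Delta_{n,v}=\sigma^{-1}\sqrt\phi\ \inf_{b\in\mathbb R}\big\{t|b|+\|H^{1/2}G^{-1}(A-bv)\|\big\}.$$
*If $\sum_{k:\rho_k>t}D(e_k)Gv_k$ is a multiple of $v$, then $\Delta_{n,v}\le C\Delta_n$.*

This choice of $v$ uses $G$, $H$ and $\phi$. If $H$ is replaced by a known upper bound, the index of that bound is attained.

## 6. An example with polynomially decaying correlations

Let $x_1$ be uniform on $[0,1]$, normalize $\int g_1=0$, and take $p_{1k}(x_1)=\sqrt2\cos(\pi kx_1)$ with $K\to\infty$. Let $H=\mathrm{diag}(k^{-2\gamma}/4)$ with $\gamma>1/2$, so that Assumption 7 holds. Consider a linear functional with $\sum_{k\le J}A_k^2\asymp J^\nu$ for large $J$, where $0\le\nu\ne2\gamma$. A nonzero mean square continuous functional has $\nu=0$. The $j$th derivative at an interior point has $\nu=2j+1$.

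For $\nu=0$, (2) gives $\Delta_n\asymp\phi/\sqrt n$ directly. For $\nu>0$, summing over dyadic blocks gives
$$\Delta_n^2\asymp\phi K^{-\nu}\max_{J\le K}J^\nu\min\{t^2,J^{-2\gamma}\}.$$
The maximum is at $J=K$ if $\nu>2\gamma$, and at $J\asymp\min\{K,t^{-1/\gamma}\}$ otherwise. With $\bar\nu=\min\{\nu,2\gamma\}$, it follows that $\Delta_n\to0$ exactly when
$$\phi=o\Big(\sqrt n\,\max\{1,K^{2\gamma}/\sqrt n\}^{\bar\nu/(4\gamma-\bar\nu)}\Big).$$

For $K\asymp n^{1/4}$, the condition of Kozbur (2013) requires $\phi=o(n^{1/8})$. The boundaries for $\phi$ given by Theorems 1 and 2 are as follows.

| Functional | $\gamma=1$ | $\gamma=5/4$ | $\gamma=2$ |
|---|---|---|---|
| Mean square continuous | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| Level at a point | $n^{1/2}$ | $n^{17/32}$ | $n^{4/7}$ |
| First derivative | $n^{1/2}$ | $n^{5/8}$ | $n^{4/5}$ |
| Second derivative | $n^{1/2}$ | $n^{5/8}$ | $n$ |

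## 7. Conclusion

Under the stated conditions, the sparsity needed for standard inference on a linear functional is determined by the canonical correlations and by the loadings of the functional on the canonical variates. Approximate sparsity of the first stage does not move this boundary. Necessity for nonlinear functionals, dictionaries with fewer than $s^{2+c}$ terms, and polynomial time adaptation to unknown dependence are not settled here.

## 9. Appendix: Proofs of the Main Results

### 9.1. Notation for the proofs.

Let $E_n$ and $E_I$ denote averages over the sample and over a half $I$. Let $\mathbf m$ stack the $m_i'$, and put $W=P-\mathbf m$, $\widehat Q=P'W/n$ and $R^*=W\widehat Q^{-1}$. Let $r_1=g_1-p'\beta_1$ and $r_2=g_2-z'\beta_2$, and let $r$ stack $r_1+r_2$. Then $\|r\|_n=O_P(t^2)+o(n^{-1/2})$.

The arguments take place on the events of Lemmas 1–3 below, whose probability tends to one. They apply equally to a half sample. On these events the weights of both estimators, which depend only on the regressors, satisfy
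$$P'R/n=I,\qquad \|R\|\le C\sqrt n,\qquad \max_i\|R_i\|\le C\zeta_0. \tag{8}$$

### 9.2. Proof of Proposition 1.

*Step 1: the Lasso bound.* Take $\omega=0$ for (i) and $\omega=1$ for (ii). Let $\delta=\widehat\beta_2^{(\omega)}-\beta_2$, $U=\epsilon+r$ and $\eta=\|\widehat R'\mathscr MU/n\|$. In case (ii), Lemma 3 gives
$$E\big[\|\widehat R'\mathscr M\epsilon/n\|^2\,\big|\,x_1,\dots,x_n\big]\le C\|\mathscr M\widehat R\|_F^2/n^2=O_P(1/n),$$
where the conditioning is on all regressors. Also $\|\widehat R'\mathscr Mr/n\|\le\kappa\|r\|_n$ and $t^2\ge cn^{-1/2}$. Thus $\omega\eta=O_P(t^2)$ in both cases.

Define $X\ge0$ by
$$X^2=\|\mathscr MZ\delta\|_n^2+\tfrac\lambda2\|\delta\|_1+\omega\|\widehat R'\mathscr MZ\delta/n\|.$$
By Lemma 1(iii) and $\|(I-\mathscr M)\epsilon\|_n=O_P(\sqrt{K/n})=O_P(t)$,
$$2|U'\mathscr MZ\delta/n|\le\tfrac\lambda2\|\delta\|_1+O_P(t)\|Z\delta\|_n.$$
Compare the criterion (4) at $\beta_2+\delta$ and at $\beta_2$, using $\|\beta_2+\delta\|_1\ge\|\beta_2\|_1+\|\delta\|_1-2\sqrt s\|\delta\|$. This gives
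$$X^2\le2\kappa t\|\delta\|+O_P(t)\|Z\delta\|_n+2\omega\eta. \tag{9}$$
Lemma 1(ii) and $K\le\phi$ give
$$t\|\delta\|\le Ct\|Z\delta\|_n+C\ell_n^{-1/2}X^2,\qquad N(\delta)\le Ct\|Z\delta\|_n+CX^2. \tag{10}$$
Apply (5) to $R^*$, which satisfies (3). Then
$$\|Z\delta\|_n\le\|\mathscr MZ\delta\|_n+C\|\widehat G^{-1}P'Z\delta/n\|\le C\{X+N(\delta)\}.$$
Since $t\to0$, (10) yields $\|Z\delta\|_n\le C(X+X^2)$. Substituting in (9) gives
$$X^2\le O_P(t)X+o_P(1)X^2+O_P(t^2).$$
Hence $X=O_P(t)$. By (10) and Lemma 1(ii),
$$\|Z\delta\|_n+\|\delta\|+\|\delta\|_1/\sqrt s+\|z'\delta\|_2=O_P(t),\qquad N(\delta)=O_P(t^2). \tag{11}$$

*Step 2: statements (i) and (ii).* For the balanced estimator,
$$\widehat\beta_1-\beta_1-\widehat R'\epsilon/n=\widehat R'(r-Z\delta)/n.$$
This has norm at most $\kappa\|r\|_n+\kappa N(\delta)$, which proves (i).

For (ii), $f=r_2-z'\delta$, so $\|f\|_2=O_P(t)$. Applying (5) to $\widehat R$ gives
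$$\|\widehat G^{-1}P'Z\delta/n\|\le\kappa N(\delta)+X^2=O_P(t^2).$$
Lemma 2 and (11) then give $\|E[pz']\delta\|=O_P(t^2)$. Since $\|\Pi r_2\|_2\le Ct^2$, it follows that $\|\Pi f\|_2=O_P(t^2)$.

*Step 3: the rates.* By (8), $\|R'\epsilon/n\|=O_P(\sqrt{K/n})$. This settles the balanced estimator.

For the targeted estimator, fix a half $I$ and let $f$ be the error of the fit from the other half. Write $\Pi f=p'b_f$ and $S_I=E_I[p(f-\Pi f)]$. Then
$$\widehat G_I^{-1}E_I[p(y-\widehat g_2)]-\beta_1=\widehat G_I^{-1}E_I[p(\epsilon+r_1)]+b_f+\widehat G_I^{-1}S_I. \tag{12}$$
Given the other half, $p(f-\Pi f)$ has mean zero. For a nonrandom unit vector $v$, Assumptions 3 and 7 give
$$E[(v'p)^2(f-\Pi f)^2]\le C\|f\|_2^2+C|\Pi f|_0^2\le C\|f\|_2^2.$$
Therefore
$$v'S_I=O_P(t/\sqrt n),\qquad \|S_I\|=O_P(t\sqrt{K/n}). \tag{13}$$
Also $\|b_f\|=O_P(t^2)$. Averaging (12) over the halves gives $\|\widehat\beta_1-\beta_1\|=O_P(\varrho_n)$. The bound in $|\cdot|_d$ follows from Assumption 2. □

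### 9.3. Proof of Theorem 1.

Let $w_i=A'R_i/\sigma$ and $w_i^\circ=A'G^{-1}p_i/\sigma$. By (8), $\|A\|^2\le\|PA\|_n\|RA\|_n$, and so
$$c\le\|w\|_n\le C,\qquad \max_i|w_i|\le C\zeta_0. \tag{14}$$

*Step 1: linearization.* Under Assumption 8(ii), $\sigma\le C\zeta_d$ and $\sqrt n\varrho_n\ge1$ imply $\zeta_d\varrho_n\to0$. By Proposition 1, the quadratic remainder is $O_P(\zeta_d^2\varrho_n^2)$ and $\|\widehat A-A\|=O_P(\zeta_d^2\varrho_n)$. Both vanish for linear $a$. Since $D(r_1)=o(n^{-1/2})$, in either case
$$\widehat\theta-\theta=A'(\widehat\beta_1-\beta_1)+o_P(\sigma/\sqrt n),\qquad \|\widehat A-A\|/\sigma=o_P\big(1/(\sqrt n\varrho_n)\big). \tag{15}$$

*Step 2: the bias.* In case (i), Proposition 1(i) gives
$$\sqrt n(\widehat\theta-\theta)/\sigma=\sqrt nE_n[w\epsilon]+o_P(1).$$
In case (ii), use (12). The Cauchy–Schwarz inequality, (1) and Proposition 1(ii) give
$$|A'b_f|=\Big|\sum_kD(e_k)E[e_kf]\Big|\le\Big(\sum_k\mu_kD(e_k)^2\Big)^{1/2}\Big(\frac{\|\Pi f\|_2^2}{t^2}+\|f\|_2^2\Big)^{1/2}=\frac{\sigma\Delta_n}{\sqrt n}\,O_P(1). \tag{16}$$
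The $O_P(1)$ factor does not depend on $D$. Together with the norm bound in (13), this proves (7).

For the given $D$, Lemma 1(i) and (13) give
$$|A'\widehat G_I^{-1}S_I|/\sigma=O_P(t/\sqrt n)+O_P(\zeta_0/\sqrt n)\,O_P(t\sqrt{K/n})=o_P(n^{-1/2}).$$
The term in $r_1$ is $o_P(\sigma/\sqrt n)$. Lemma 1(i) also gives
$$\max_i|w_i-w_i^\circ|=O_P(\zeta_0^2/\sqrt n)=o_P(1). \tag{17}$$
Computing the conditional variance shows that $\sqrt nE_n[(w-w^\circ)\epsilon]=o_P(1)$. This proves the expansion in (ii).

*Step 3: the limit law.* Let $\Omega=E_n[w^2E[\epsilon^2|x]]$. By (14), $c\le\Omega\le C$ and
$$n^{-2}\sum_iw_i^4E[\epsilon_i^4|x_i]\le C\zeta_0^2/n\to0.$$
Conditionally on the regressors, Lyapunov's theorem gives $\sqrt nE_n[w\epsilon]/\sqrt\Omega\xrightarrow{d}N(0,1)$. Chebyshev's inequality gives $E_n[w^2\epsilon^2]=\Omega+o_P(1)$.

*Step 4: the variance estimator.* Let $h_i=\widehat\epsilon_i-\epsilon_i$ and $\tilde w_i=(\widehat A-A)'R_i/\sigma$. Proposition 1 and (11) give $\|h\|_n=O_P(t)$. With products taken coordinatewise,
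$$\big|\widehat V^{1/2}/\sigma-\|w\epsilon\|_n\big|\le\|\tilde w\epsilon\|_n+\|\tilde wh\|_n+\|wh\|_n.$$
The first term is $o_P(1)$ by (15), because $E_n[\|R_i\|^2\epsilon_i^2]=O_P(K)$ and $\sqrt n\varrho_n\ge\sqrt K$. The second is $o_P(\zeta_0t/(\sqrt n\varrho_n))$. This is $o_P(1)$ because $\varrho_n\ge\max\{t^2,n^{-1/2}\}\ge tn^{-1/4}$ and $\zeta_0=o(n^{1/4})$.

In case (i), the third term is $O_P(\zeta_0t)=o_P(1)$. In case (ii), $h_i=f(x_{2i})+(g_1-\widehat g_1)(x_{1i})$ on each half. By (12), (13) and $|\Pi f|_0\le C\|f\|_2$,
$$|\widehat g_1-g_1|_0=O_P(t+\zeta_0\sqrt{K/n})=o_P(1).$$
Conditioning on the other half and using Assumption 3 gives $E_I[(w^\circ f)^2]=O_P(t^2)$. By (17), the same holds with $w$ in place of $w^\circ$. Hence $\|wh\|_n=o_P(1)$.

Thus $\widehat V/\sigma^2=\Omega+o_P(1)$. This gives (6) in case (i), and in case (ii) when $\Delta_n\to0$.

*Step 5: the limits of the variance.* In case (ii), (17) and Chebyshev's inequality give $\Omega=V^\circ/\sigma^2+o_P(1)$.

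In case (i) with a sparse first stage, let $\Lambda=\widehat R-R^*$. Then $P'\Lambda=0$ and $\|\widehat R\|_F\le\|R^*\|_F$, so
$$\|\Lambda\|_F^2\le-2\,\mathrm{tr}(\Lambda'R^*)=2\,\mathrm{tr}(\Lambda'\mathbf m\widehat Q^{-1})\le C\sum_k\|\Lambda'\mathbf m_k\|.$$
Since $\|\mathbf m\|\le\|P\|+\|W\|\le C\sqrt n$, Assumption 5 gives $\max_k\|\Gamma_k\|=O_P(1)$. Both $\widehat R$ and $R^*$ satisfy (3), so
$$\max_k\|\Lambda'\mathbf m_k/n\|\le2\kappa\max_k\{N(\Gamma_k)+\|\mathbf m_k-Z\Gamma_k\|_n\}=O_P(t).$$
Hence $\|\Lambda\|_F^2/n=O_P(Kt)=o_P(1)$ and $\|w-WQ^{-1}A/\sigma\|_n=o_P(1)$. Chebyshev's inequality gives $\Omega=V/\sigma^2+o_P(1)$. □

### 9.4. Proof of Theorem 2.

*Step 1: the models.* It suffices to treat large $n$ with $\Delta_n>0$. For a small constant $c_0\in(0,1)$, let
$$\tau=c_0t,\qquad \psi=c_0\Big(\sum_k\mu_kD(e_k)^2\Big)^{-1/2}\sum_k\mu_kD(e_k)e_k.$$
Then $\|\psi\|_2\le c_0t$ and $D(\psi)=c_0\sigma\Delta_n/\sqrt\phi$. The Cauchy–Schwarz inequality and Assumption 7 give, for small $c_0$,
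$$|\psi|_0\le1/2,\qquad E[p\psi]E[p\psi]'\preceq H,\qquad E[p\psi]E[p\psi]'\preceq t^2G. \tag{18}$$

Let $J=K_2-1$, $x_2\in\{-1,1\}^J$ and $z=(1,x_2')'$. Let $\bar E$ denote expectation over uniformly distributed $x_2$. For a set $S$ of $s$ coordinates, put $\xi=s^{-1/2}\sum_{j\in S}x_{2j}$ and $\chi=\mathrm{sgn}\,\xi$. Let $b=\bar E|\xi|$. Since $\bar E\xi^2=1$ and $\bar E\xi^4\le3$, Hölder's inequality gives $3^{-1/2}\le b\le1$.

Under $\mathrm P_S$, draw $x_1\sim F$. Draw $x_2$ with density $1+\psi(x_1)\chi$ relative to the uniform law, and set
$$y=\tau b\,\psi(x_1)-\tau\xi+\epsilon,$$
with $\epsilon\sim N(0,1)$ independent of $x$. The functional equals
$$\theta_1=\tau bD(\psi)=c_0^2b\,\sigma\Delta_n/\sqrt n.$$
The law of $(x_1,y)$ does not depend on $S$. Also $E[y|x_1]=0$, because $E[\xi|x_1]=b\psi(x_1)$.

Under $\mathrm P_0$, let $(x_1,y)$ have this same law, and let $x_2$ be uniform and independent of it. Then $g_1=g_2=0$ and $\theta=0$. Let $\mathcal P_n$ consist of $\mathrm P_0$ and all the $\mathrm P_S$.

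*Step 2: the assumptions.* Assumptions 1, 2, 4 and 6 hold by construction. Under $\mathrm P_0$, $m=E[p]$. Under $\mathrm P_S$,
$$m=\frac{E[p]+\chi E[p\psi]}{1+\chi E[\psi]},\qquad E[mm']\preceq\frac{E[p]E[p]'+E[p\psi]E[p\psi]'}{1-t}.$$
By (18), $E[mm']\preceq3H$ and $E[mm']\preceq H+o(1)I$. The first bound gives Assumption 7, since $\sum_k\rho_k^2e_k^2=p'G^{-1}HG^{-1}p$. The second, together with $E[pp'|x_2]\preceq3G$, gives Assumption 3. Moreover $\|m-E[p]\|\le Ct$, so the constant term of $z$ alone makes the first stage sparse.

The density of $x_2$ relative to the uniform law lies in $[1/2,3/2]$. Hence $z$ is uniformly sub-Gaussian, and $E[zz']$ has eigenvalues in $[1/2,3/2]$. Bernstein's inequality and a union bound over nets of the $\ell_ns$-sparse unit vectors show that sample and population sparse eigenvalues differ by $O_P(\sqrt{\ell_n}\,t)$ when $\ell_nt^2\to0$. Assumption 5 thus holds with $\ell_n=\lceil1/t\rceil$.

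*Step 3: one observation.* Let $\varphi$ be the standard normal density and $u=y-\tau b\psi(x_1)$. Relative to the product of $F$, the uniform law and Lebesgue measure, the densities of $\mathrm P_S$ and $\mathrm P_0$ are
$$f_S=(1+\psi\chi)\varphi(u+\tau\xi),\qquad f_0=\bar Ef_S.$$
Jensen's inequality gives $f_0\ge\frac12e^{-\tau^2/2}\varphi(u)$. Also $\bar E(f_S-f_0)^2\le\bar E(f_S-\varphi(u))^2$. Integrate over $y$ and $x_1$, using the symmetry of $\xi$ and the bound $\bar Ee^{\tau^2\xi^2}\le(1-2\tau^2)^{-1/2}$. This gives
$$\eta:=E_0(f_S/f_0-1)^2\le2e^{\tau^2/2}\big\{(1+\|\psi\|_2^2)(1-2\tau^2)^{-1/2}-1\big\}\le Cc_0^2t^2.$$

*Step 4: the mixture.* For fixed $(x_1,y)$, the ratio $f_S/f_0$ is a symmetric function of $(x_{2j})_{j\in S}$ with $\bar E$-mean one. Write it as $\sum_{I\subset S}\alpha_{|I|}\prod_{j\in I}x_{2j}$, where $\alpha_0=1$ and the coefficients do not depend on $S$. If $|S\cap S'|=l$, then
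$$\bar E\Big[\frac{f_Sf_{S'}}{f_0^2}\Big]=1+\sum_{k\ge1}\binom lk\alpha_k^2\le1+\frac ls\sum_{k\ge1}\binom sk\alpha_k^2 .$$
This is a form of the maximal correlation bound of Dembo, Kagan and Shepp (2001). It gives $E_0[f_Sf_{S'}/f_0^2]\le1+\eta l/s$.

Let $\bar{\mathrm P}$ be the uniform mixture of the product laws $\mathrm P_S^n$. For independent uniform $S$ and $S'$, the overlap $l$ is hypergeometric. Its moment generating function is at most that of a binomial with parameters $s$ and $s/J$ (Hoeffding (1963), Theorem 4). Therefore
$$E_0\big[(d\bar{\mathrm P}/d\mathrm P_0^n)^2\big]\le Ee^{n\eta l/s}\le\exp\big(s^2e^{n\eta/s}/J\big).$$
Here $n\eta/s\le Cc_0^2L\le Cc_0^2\log K_2$ and $s^2\le K_2^{2/(2+c)}$. For small $c_0$ the bound tends to one. Thus the total variation distance between $\bar{\mathrm P}$ and $\mathrm P_0^n$ tends to zero.

*Step 5: conclusion.* The events $\{|\widehat\theta|<\theta_1/2\}$ and $\{|\widehat\theta-\theta_1|<\theta_1/2\}$ are disjoint. With Step 4 this proves (i).

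For (ii), pass to a subsequence with $\Delta_n\ge c$, and suppose that (6) holds along every sequence of models. Then $\mathrm P_0^n(\widehat\theta\le0)\to1/2$ and $\bar{\mathrm P}(\widehat\theta\le\theta_1)\to1/2$. By Step 4, $\mathrm P_0^n(0<\widehat\theta\le\theta_1)\to0$. For a small constant $c'$, however, this event contains
$$\{0<\sqrt n\,\widehat V^{-1/2}\widehat\theta\le c'\}\cap\{\widehat V\le C\sigma^2\}.$$
By (6), the probability of the latter has a positive limit, which is a contradiction. □

### 9.5. Proof of Proposition 2.

Bernstein's inequality gives $\|Z'WQ^{-1}v/n\|_\infty\le C\sqrt{L/n}$ with probability approaching one. By Lemma 1(i), and Lemma 2 applied to coordinate vectors, replacing $Q$ by $\widehat Q$ changes this by $O_P(\zeta_0\sqrt{K+L}/n)=o_P(n^{-1/2})$. So $R^*v$ is feasible and $\|\widehat w\|_n\le C$.

It follows that $|\widehat w'\mathscr MU/n|=O_P(t^2)$, and Step 1 of Section 9.2 applies with $\widehat w$ in place of $\widehat R$. Then
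$$|v'\widehat G^{-1}P'Z\delta/n|=|\widehat w'(I-\mathscr M)Z\delta/n|\le\lambda\|\delta\|_1+X^2=O_P(t^2).$$
Replacing $\widehat G$ by $G$ costs $O_P(t\zeta_0/\sqrt n)=o_P(t^2)$. Lemma 2 then gives $v'b_f=O_P(t^2)$. Since $b_f=G^{-1}E[mf]$, for every real $b$,
$$|A'b_f|\le|b|\,|v'b_f|+\|H^{1/2}G^{-1}(A-bv)\|\,\|f\|_2 .$$
This replaces (16). For linear $a$, the rest of the proof of Theorem 1(ii) uses only $\|f\|_2=O_P(t)$.

Finally, $A=\sum_kD(e_k)Gv_k$. Taking $bv=\sum_{k:\rho_k>t}D(e_k)Gv_k$ gives the last claim. □

### 9.6. Lemmas.

Assumptions 1–6 are in force. They imply $\zeta_0^2K=o(n)$, $\zeta_0^2B^2L=o(n)$ and $\zeta_0B(K+L)\le C\sqrt{nL}$. The constants in this section do not depend on $\kappa$.

**Lemma 1.** *(i) $\|\widehat G-G\|+\|\widehat Q-Q\|+\|W'W/n-Q\|=o_P(1)$. For a nonrandom unit vector $v$, both $\|(\widehat G^{-1}-G^{-1})v\|$ and $\|(\widehat Q^{-1}-Q^{-1})v\|$ are $O_P(\zeta_0/\sqrt n)$.*

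*(ii) With probability approaching one, for all $u$,*
$$\|z'u\|_2\le C(\|u\|+\|u\|_1/\sqrt s),\qquad \|u\|\le C(\|Zu\|_n+\|u\|_1/\sqrt{\ell_ns}).$$

*(iii) With probability approaching one, $\|Z'\epsilon/n\|_\infty\le C\sqrt{L/n}$.*

*Proof.* (i) Each of the three differences $M$ has mean zero and satisfies $E\|Mv\|^2\le C\zeta_0^2/n$. Summing over a basis gives $E\|M\|_F^2\le C\zeta_0^2K/n\to0$. For the inverses, use $\widehat G^{-1}-G^{-1}=\widehat G^{-1}(G-\widehat G)G^{-1}$ and its analogue for $\widehat Q$.

(ii) As in Bickel, Ritov and Tsybakov (2009), split $u$ into blocks $u_0,u_1,\dots$ of $j$ coordinates in decreasing order of magnitude. Then $\sum_{l\ge1}\|u_l\|\le\|u\|_1/\sqrt j$. Apply the triangle inequality and Assumption 5, with $j=s$ for the first bound and $j=\ell_ns$ for the second.

(iii) Truncate $\epsilon$ at $M=\sqrt{n/L}/B$. The probability that some observation is affected is at most $Cn/M^4=CB^4L^2/n\to0$. The truncated products $z_j\epsilon$ have mean $O(M^{-3})=o(n^{-1/2})$, variance at most $C$, and size at most $\sqrt{n/L}$. Bernstein's inequality and a union bound finish the proof. □

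**Lemma 2.** *With probability approaching one, for all $u$,*
$$\|W'Zu/n\|+\|P'Zu/n-E[pz']u\|\le CN(u).$$

*Proof.* The following consequence of Bousquet (2002) is used. Let $S$ be the supremum of $|E_nh|$ over a separable class of centered functions with $|h|\le b$ and $E[h^2]\le\varsigma^2$. Then, for $\alpha>0$,
$$\mathrm P\big(S>2ES+\varsigma\sqrt{2\alpha/n}+4b\alpha/(3n)\big)\le e^{-\alpha}.$$

Let $q$ be $p$ or $p-m$, and fix a unit vector $v$. Consider the centered versions of $(v'q)(z'u)$ with $N(u)\le1$. Such $u$ have $\|u\|\le\sqrt{n/(K+L)}$ and $\|u\|_1\le\sqrt{n/L}$.

Assumption 3 gives $E[(v'q)^2|x_2]\le C$. Since $2\phi\ge K+L$, Lemma 1(ii) allows $\varsigma^2=Cn/(K+L)$. One may take $b=4\zeta_0B\sqrt{n/L}$. Bernstein's maximal inequality gives
$$ES\le\sqrt{n/L}\ E\max_j|(E_n-E)[(v'q)z_j]|\le C\big(1+\zeta_0B\sqrt{L/n}\big)\le C.$$
With $\alpha=K\log5+L$, it follows that $S\le C$ outside an event of probability $5^{-K}e^{-L}$. Take a union bound over a $1/2$-net of the unit sphere with at most $5^K$ points. The norm of a vector is at most twice its largest inner product with the net. Since $E[(p-m)z']=0$, the claim follows. □

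**Lemma 3.** *With probability approaching one, $R^*$ satisfies (3). Under Assumption 7, $\|\mathscr M\widehat R\|_F=O_P(\sqrt n)$.*

*Proof.* By definition $P'R^*/n=I$. The other constraints follow from Lemma 1(i), $\|p-m\|\le2\zeta_0$ and Lemma 2.

Every feasible $R$ has the orthogonal decomposition $R=P\widehat G^{-1}+\mathscr MR$. Hence $\widehat R$ also minimizes $\|\mathscr MR\|_F$. Since $\mathscr MW=-\mathscr M\mathbf m$,
$$\|\mathscr M\widehat R\|_F\le\|\mathscr M\mathbf m\widehat Q^{-1}\|_F\le C\|\mathbf m\|_F.$$
Finally, $E\|\mathbf m\|_F^2=n\,\mathrm{tr}\,H\le Cn$. □
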